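\documentclass[12pt]{amsart}
\usepackage{amsthm,amssymb}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\UU}{\mathbb U}
\newcommand{\FF}{\mathbb F}
\newcommand{\Mat}{{\rm M}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\jet}{jet}
\DeclareMathOperator{\Jet}{Jet}
\DeclareMathOperator{\ord}{ord}

\theoremstyle{plain}
\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
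\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Determinantal representations and free unitaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Netzer and Thom attached to each real zero polynomial an algebra with involution, which governs the determinantal representations of its powers. For regular quadrics it is the classical Clifford algebra. We ask what this algebra is in the setting of the Helton--Vinnikov theorem, that is, for two variables and any degree $d$. For a smooth curve we prove that it is a dense subalgebra of $\Mat_d(C^*(\FF_g))$, with the same Hilbert space representations, where $\FF_g$ is the free group on $g=\binom{d-1}{2}$ generators. So there is one universal determinantal representation, and its parameters are $g$ unitaries subject to no relation. Moreover, each element that is positive in all finite dimensional representations is a sum of hermitian squares, with a degree bound. For arbitrary singular and reducible curves we classify all representations, and decide when the enveloping $C^*$-algebra is finite dimensional, nuclear or exact. We finally show that a pencil which is positive on a compact cubic spectrahedron in the plane is a compression of a direct sum of determinantal representations of the cubic.
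\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

By a \textit{linear matrix polynomial} of size $k$ we mean an expression
$$\M=I+x_1A_1+\cdots+x_nA_n$$
with hermitian $k\times k$ matrices $A_i$. It is called a \textit{determinantal representation} of $p=\det\M$. Such a $p$ is a \textit{real zero polynomial}: it satisfies $p(0)=1$, and its restriction to any real line through the origin has only real roots. We write $S(p)$ for the closure of the component of $\{p\neq0\}\subseteq\R^n$ containing the origin. For $p=\det\M$ this is the spectrahedron on which $\M$ is positive semidefinite.

Let $p$ be a real zero polynomial of degree $d$, with homogenization $\hat p$. Netzer and Thom \cite{nt} define its \textit{generalized Clifford algebra} $\A(p)$ as the unital complex $*$-algebra with hermitian generators $z_1,\ldots,z_n$ and relations
$$\hat p(-a_1z_1-\cdots-a_nz_n,a_1,\ldots,a_n)=0\qquad(a\in\R^n).$$
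For irreducible $p$ they show that the finite dimensional $*$-representations of $\A(p)$ are precisely the determinantal representations of the powers $p^r$ of size $rd$. Representations on infinite dimensional Hilbert spaces matter as well, since they still produce spectrahedral descriptions \cite{nt2}. The relations bound the norms of the generators, so all these representations together define an enveloping $C^*$-algebra. We denote it by $C^*(p)$.

For a regular quadric, $\A(p)$ is a matrix algebra or a sum of two, and this is how its determinantal representations are classified in \cite{nt}. There is a second case in which representations always exist, namely $n=2$, by the theorem of Helton and Vinnikov \cite{hv}. So it is natural to ask: \textit{which algebra with involution belongs to a real zero polynomial in two variables?} This question does not seem to have been considered. For a smooth curve the answer is the following.

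\begin{theorem*}
Let $p\in\R[x_1,x_2]$ be a real zero polynomial of degree $d$ whose complex projective curve is smooth, and let $g=\binom{d-1}{2}$. Then $\A(p)$ embeds into $C^*(p)$, and
$$C^*(p)\cong\Mat_d\bigl(C^*(\FF_g)\bigr),$$
where $C^*(\FF_g)$ is the full $C^*$-algebra of the free group on $g$ generators. A hermitian element of $\A(p)$ is positive in this $C^*$-algebra if and only if it is a sum of hermitian squares in $\A(p)$.
\end{theorem*}

In particular $C^*(p)$ depends only on the degree. It is $\Mat_2(\C)$ for a conic, and the algebra of continuous $3\times3$ matrix functions on a circle for a cubic. From degree four on it is not even exact.

Let us describe the closest earlier work. Vinnikov \cite{vi} showed that the representations of size $d$ of a smooth curve form a real torus of dimension $g$. In our theorem this torus is the space of characters of $\FF_g$. Without the involution, representations of powers correspond to vector bundles on the curve, see Van den Bergh \cite{vdb}, Ball and Vinnikov \cite{bv}, and Coskun \cite{co}. Kummer and Shamovich \cite{ks} and Hanselka and Kummer \cite{hk} express definiteness through positive forms on such sheaves. Kerner and Vinnikov \cite{kv} treat special classes of representations of singular hypersurfaces. All these results are finite dimensional. In view of them, the finite dimensional Corollary \ref{moduli} below may not surprise specialists. But finite dimensional representations do not determine a $C^*$-algebra, and to our knowledge none of the three assertions of the theorem was known for $d\geq4$.

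Our method comes from operator theory. Lemma \ref{basic} is essentially the model of Agler and Young \cite{ay} for pure $\Gamma$-isometries, which Pal and Shalit \cite{ps} related to determinantal curves. The description of invariant subspaces by flat unitary bundles, including the use of the Oka principle, is due to Abrahamse and Douglas \cite{ad}. Yakubovich \cite{ya} modified such models at finitely many points to classify subnormal operators of finite type. Hardy spaces of bundles on one half of a real curve are studied by Alpay and Vinnikov \cite{av}.

The paper is organized as follows. Section \ref{curve} collects facts about the curve. In Section \ref{reps} we classify the representations of $\A(p)$ for every real zero polynomial in two variables, with no condition on the singularities (Theorem \ref{class}). In Section \ref{algebra} we prove the isomorphism, allowing real singular points (Theorem \ref{main}), and the embedding (Theorem \ref{embed}). Non-real singular points are the subject of Section \ref{singular}. There we do not obtain a closed formula for $C^*(p)$, but we show that a modified genus decides whether it is finite dimensional, nuclear or not exact (Theorem \ref{tri}). Section \ref{sos} contains the result on sums of squares (Theorem \ref{pos}). In Section \ref{cubic} we prove the dilation theorem for cubics (Theorem \ref{dil}). It gives a version of Ando's theorem on numerical ranges for all $3\times3$ matrices.

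\section{On the curve of a real zero polynomial}\label{curve}

Until the end of Section \ref{sos}, $p\in\R[x_1,x_2]$ is a real zero polynomial of degree $d\geq1$ without repeated factors. Removing repeated factors does not change $C^*(p)$. All Hilbert spaces are separable. Representations are unital and preserve the involution. We write $\D$ for the open unit disc and $\T$ for its boundary.

We encode a pair of self-adjoint operators by $T=A_1+iA_2$, and put
$$T_\zeta=T+\zeta T^*,\qquad F(\zeta,\lambda)=\hat p\bigl(\lambda,-1-\zeta,-i(1-\zeta)\bigr).$$
The polynomial $F$ is monic of degree $d$ in $\lambda$. Let $F_\lambda$ be its derivative and $\Delta(\zeta)\not\equiv0$ its discriminant with respect to $\lambda$. For $\zeta=e^{2i\theta}$ we have $(1+\zeta,i(1-\zeta))=2e^{i\theta}(\cos\theta,\sin\theta)$, and thus
$$T_\zeta=2e^{i\theta}(\cos\theta\,A_1+\sin\theta\,A_2).$$
So $z_i\mapsto A_i$ defines a representation of $\A(p)$ if and only if $F(\zeta,T_\zeta)=0$ for all $\zeta$. We then call $T$ itself a representation. The real zero property says that
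\begin{equation}\label{real}
|\zeta|=1,\quad F(\zeta,\lambda)=0\quad\Longrightarrow\quad\bar\zeta\lambda=\bar\lambda.
\end{equation}

All representations that we construct come from the following lemma.

\begin{lemma}\label{basic}
Let $\zeta,\lambda$ be commuting bounded operators on a Hilbert space $N$. Assume that $\zeta$ is an isometry with $\bigcap_k\zeta^kN=0$, that $\zeta^*\lambda=\lambda^*$, and that $F(\zeta,\lambda)=0$. Then the compression $T$ of $\lambda$ to $H=N\ominus\zeta N$ is a representation, and
$$\lambda v=Tv+\zeta T^*v\qquad(v\in H).$$
\end{lemma}
\begin{proof}
We have $N=\bigoplus_{k\geq0}\zeta^kH$. For $v,w\in H$ and $k\geq1$ we find
$$\langle\lambda v,\zeta^kw\rangle=\langle v,\zeta^{k-1}\lambda w\rangle.$$
This is $\langle T^*v,w\rangle$ for $k=1$ and zero for $k\geq2$, which proves the formula. After identifying $N$ with the Hardy space $H^2(\D,H)$, the operator $\lambda$ is thus multiplication by $T_\zeta$. Hence $F(\zeta,T_\zeta)=0$.
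\end{proof}

Let $X\subseteq\mathbb P^2(\C)$ be the curve $\hat p=0$. Then $F=0$ is an affine chart of $X$, and $\zeta=(x_1+ix_2)/(x_1-ix_2)$ is the projection from $(1:0:0)\notin X$. Let $p=p_1\cdots p_m$ be the factorization over $\C$, with $p_j(0)=1$. Let $d_j=\deg p_j$, let $\widetilde X_j$ be the normalization of the $j$-th component, and let $g_j$ be its genus. We put
$$X_+=X\cap\{|\zeta|<1\},\qquad Y_j=\widetilde X_j\cap\{|\zeta|<1\},\qquad Y=Y_1\sqcup\cdots\sqcup Y_m.$$
The next lemma is well known.

\begin{lemma}\label{top}
Each $p_j$ is real, and $\zeta\colon\widetilde X_j\to\mathbb P^1$ is unramified over $\T$. The surface $Y_j$ is connected, and its fundamental group $\Gamma_j$ is free of rank $g_j$.
\end{lemma}
\begin{proof}
By \eqref{real}, the points of $X$ over $\T$ are exactly its real points. Each component contains infinitely many of them and is therefore real. Conjugation lifts to an antiholomorphic involution of $\widetilde X_j$, which turns $\zeta$ into $1/\bar\zeta$ and has fixed set $\zeta^{-1}(\T)$. Such a fixed set is a smooth curve, and this excludes ramification. The closure of a component of $Y_j$, together with its mirror image, is open and closed in $\widetilde X_j$. So $Y_j$ is connected. Its Euler characteristic is half that of $\widetilde X_j$, namely $1-g_j$.
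\end{proof}

We next recall the conductor of a plane curve (see \cite{se}, Chapter IV). For $q\in Y$ put $c_q=\ord_qF_\lambda-\ord_qd\zeta$. This number is positive over singular points of $X$, and zero otherwise. For a singular point $x\in X_+$ with delta invariant $\delta_x$, the algebra
$$R_x=\prod_{q\mapsto x}\cO_{Y,q}/\mathfrak m_q^{c_q}$$
has dimension $2\delta_x$. The unital subalgebra $R_x^0$ generated by $\zeta$ and $\lambda$ has dimension $\delta_x$. A holomorphic germ at the points over $x$ comes from $\cO_{X,x}$ if and only if its class lies in $R_x^0$. We set $R=\prod_xR_x$ and $R^0=\prod_xR_x^0$. By the Chinese remainder theorem, $R^0$ is also generated by $\zeta$ and $\lambda$.

Finally we need Hardy spaces on $Y$ (see \cite{ad,he}). Let $u_j\colon\UU\to Y_j$ be the universal covering, where $\UU$ is a second copy of the unit disc. It extends locally conformally across an open subset of $\partial\UU$ of full measure, and it maps Lebesgue measure to a measure on $\partial Y_j$ that is comparable to $|d\zeta|$. We often identify functions on $Y_j$ with their lifts. For a function $f$ on $Y$ or $\partial Y$, let $\Tr f$ be the function of $\zeta$ obtained by summing over the fibres.

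A \textit{flat bundle} $\E$ is a tuple of unitary representations $\rho_j$ of $\Gamma_j$ on Hilbert spaces $E_j$, possibly zero. A section is a tuple of functions $s_j\colon\UU\to E_j$ with $s_j\circ\gamma=\rho_j(\gamma)s_j$ for $\gamma\in\Gamma_j$. The space $H^2(\E)$ consists of the sections with $s_j\in H^2(\UU,E_j)$. For a holomorphic section this means that $\|s\|^2$ has a harmonic majorant on $Y$, or equivalently that $\Tr\|s\|^2$ has bounded means on the circles $|\zeta|=r<1$. Taking boundary values makes $H^2(\E)$ a closed subspace of the space $L^2(\E)$ of sections over $\partial Y$, with squared norm
$$\frac1{2\pi}\int_\T\Tr\|s\|^2\,|d\zeta|.$$

We use the \textit{Oka principle} in the form proved by Bungart \cite{bu}. It says that on an open Riemann surface, a topologically trivial holomorphic principal bundle, with the invertible group of a Banach algebra as structure group, is holomorphically trivial. Fix $\varepsilon>0$ such that there is no ramification over $1\leq|\zeta|<1+\varepsilon$, and let $Y'\supseteq Y$ be given by $|\zeta|<1+\varepsilon$. Flat bundles extend to $Y'$. They are topologically trivial there, since ${\rm GL}(E_j)$ is connected and $Y'$ has the homotopy type of a graph. So there are holomorphic functions
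\begin{equation}\label{G}
G_j\colon\UU\to{\rm GL}(E_j),\qquad G_j\circ\gamma=\rho_j(\gamma)G_j,
\end{equation}
with $G_j$ and $G_j^{-1}$ bounded.

\section{Representations and flat bundles}\label{reps}

Fix a lift to $\UU$ of each $q\in Y$ with $c_q>0$, and let $j(q)$ be the index of the component containing $q$. Taylor expansion at these lifts gives a bounded map
$$\jet\colon H^2(\E)\to\Jet(\E):=\bigoplus_qE_{j(q)}\otimes\cO_{Y,q}/\mathfrak m_q^{c_q}.$$
It is surjective by \eqref{G}, since finitely many jets of a holomorphic function on $Y'$ can be prescribed.

\begin{definition}
A \textit{datum} is a flat bundle $\E$ together with a closed $R^0$-submodule $W\subseteq\Jet(\E)$, such that for each $q$ with $c_q>0$ the values at $q$ of the elements of $W$ are dense in $E_{j(q)}$. An \textit{isomorphism} of data is a tuple of unitaries $\phi_j\colon E_j\to E_j'$ that intertwines $\rho_j$ with $\rho_j'$ and maps $W$ onto $W'$.
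\end{definition}

If all singular points of $X$ are real, a datum is just a flat bundle. In general put $N=\jet^{-1}(W)$. Multiplication by $\zeta$ and $\lambda$ on $N$ satisfies the assumptions of Lemma \ref{basic}, by \eqref{real} and since $\zeta$ has a zero on each $Y_j$. We denote the resulting representation by $T(\E,W)$.

\begin{theorem}\label{class}
\begin{itemize}
\item[(i)] Every representation of $\A(p)$ is unitarily equivalent to some $T(\E,W)$.
\item[(ii)] Every unitary equivalence between $T(\E,W)$ and $T(\E',W')$ is induced by a unique isomorphism of the data.
\item[(iii)] If all $r_j=\dim E_j$ are finite, then $T(\E,W)$ is a determinantal representation of $p_1^{r_1}\cdots p_m^{r_m}$ of size $\sum_jr_jd_j$.
\end{itemize}
\end{theorem}

A bounded holomorphic function $\Phi\colon\UU\to B(H,E)$ is \textit{outer} if $\Phi H^2(\UU,H)$ is dense in $H^2(\UU,E)$, and \textit{inner} if its boundary values are isometries almost everywhere. We use the following facts from \cite{nf}, Chapter V. Each bounded holomorphic operator function is a product $\Theta\Psi$ with $\Theta$ inner and $\Psi$ outer. An outer function has dense range at all points of $\UU$ and at almost all points of $\partial\UU$. It is determined by the boundary values of $\Phi^*\Phi$, up to a constant unitary factor on the left. We also use Smirnov's theorem: the quotient of an $H^2$-function by a scalar outer function lies in $H^2$, respectively $H^\infty$, if its boundary values lie in $L^2$, respectively $L^\infty$.

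\begin{proof}
Let $T$ be a representation on $H$. For $y=(\zeta,\lambda)\in\partial Y$ with $\Delta(\zeta)\neq0$, let $P(y)$ be the orthogonal projection onto $\ker(T_\zeta-\lambda)$. Since $T_\zeta$ is normal and $F(\zeta,T_\zeta)=0$, the $d$ projections in a fibre are mutually orthogonal with sum $I$. By a \textit{spectral factor} of $T$ we mean a tuple $\Phi$ of outer functions $\Phi_j\colon\UU\to B(H,E_j)$ with $\Phi_j^*\Phi_j=P\circ u_j$ almost everywhere. Its boundary values are partial isometries with dense range, so $\Phi\Phi^*=I$ almost everywhere.

(i) Substitute $t=T_\zeta$ into the polynomial $(F(\zeta,t)-F(\zeta,\lambda))/(t-\lambda)$. This gives a bounded holomorphic function $Q\colon Y\to B(H)$ with $Q=F_\lambda P$ on the boundary. On each component, factor the lift of $Q$ as $\Theta\Psi$, and let $o$ be the scalar outer factor of the lift of $F_\lambda$. Put
$$\Phi=\Psi/o,\qquad\Xi=o\,\Theta.$$
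Then $\Phi^*\Phi=P$ on the boundary, so $\Phi$ is bounded by Smirnov's theorem. It is outer because $\Phi H^2\supseteq\Psi H^2$. Thus $\Phi$ is a spectral factor. For $\gamma\in\Gamma_j$ the function $\Phi_j\circ\gamma$ has the same properties as $\Phi_j$. Hence $\Phi_j\circ\gamma=\rho_j(\gamma)\Phi_j$ for a unique unitary $\rho_j(\gamma)$. This defines a flat bundle $\E$.

From $\Xi\Phi=Q$ we get $\Xi=Q\Phi^*=F_\lambda\Phi^*$ on the boundary. So $\Xi_j\circ\gamma=\Xi_j\rho_j(\gamma)^*$, and $\Xi s$ is a single-valued $H^2$-function on $Y$ for each $s\in H^2(\E)$. The map
$$V\colon L^2(\T,H)\to L^2(\E),\qquad f\mapsto\Phi\cdot(f\circ\zeta)$$
is unitary, with inverse $s\mapsto\Tr(\Phi^*s)=\Tr(\Xi s/F_\lambda)$. It commutes with $\zeta$ and carries multiplication by $T_\zeta$ to multiplication by $\lambda$. Therefore $N=VH^2(\D,H)$ is a closed subspace of $H^2(\E)$, invariant under $\zeta$ and $\lambda$.

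We claim that $N$ contains the kernel of $\jet$. If $\jet(s)=0$, then $\Xi s\,d\zeta/F_\lambda$ is a holomorphic form on $Y$, by the definition of $c_q$. The trace of a holomorphic form is holomorphic, so $f=\Tr(\Xi s/F_\lambda)$ is holomorphic on $\D$. On the curve, $\Delta/F_\lambda$ is a polynomial in $\zeta$ and $\lambda$. Hence $\Delta f\in H^2(\D,H)$. Since $f$ is holomorphic, this remains true after removing from $\Delta$ its linear factors with a zero in $\D$, and the remaining polynomial is outer. The boundary values of $f$ are $V^{-1}s\in L^2$. So $f\in H^2(\D,H)$ by Smirnov's theorem, and $s\in N$.

It follows that $W=\jet(N)$ is closed and that $N=\jet^{-1}(W)$. The density condition holds since $\Phi(q)$ has dense range. So $(\E,W)$ is a datum, and $V$ restricts to a unitary equivalence between $T$ and $T(\E,W)$.

(ii) Let $(\E,W)$ be any datum, $N=\jet^{-1}(W)$, $H=N\ominus\zeta N$ and $T=T(\E,W)$. We show that evaluation of sections, $\Phi_j(w)v=v_j(w)$, is a spectral factor of $T$.

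For $v\in H$ we have $\langle\zeta^kv,v\rangle=0$ for all $k\geq1$. So the function $\Tr\|v(\cdot)\|^2$ on $\T$ is constant, equal to $\|v\|_H^2$. Thus $\Phi$ is bounded and $\Tr(\Phi^*\Phi)=I$ almost everywhere. Lemma \ref{basic} gives $\Phi T_\zeta=\lambda\Phi$, so $\Phi(y)P(y')=0$ for distinct points $y,y'$ of almost every fibre. Together these identities yield $\Phi^*\Phi=P$.

To see that $\Phi$ is outer, let $\widetilde N$ be the closed span of $H^\infty(Y)N$. It contains the kernel of $\jet$, so $\jet(\widetilde N)$ is a closed $R$-module containing $W$. In particular it splits along the points $q$. If $t$ is a local parameter at $q$, the density condition shows successively that it contains $E_{j(q)}\otimes t^k$ for $k=c_q-1,\ldots,0$. Hence $\widetilde N=H^2(\E)$. Now the closure of $\Phi_jH^2(\UU,H)$ is an $H^\infty(\UU)$-module. It contains the $j$-th components of all sections in $H$, hence of those in $N=\bigoplus\zeta^kH$, hence of those in $\widetilde N$. So it contains $G_je$ for all $e\in E_j$, and thus all of $G_jH^2(\UU,E_j)=H^2(\UU,E_j)$.

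If $U$ is a unitary equivalence from $T$ to $T(\E',W')$, then $\Phi'U$ is a second spectral factor of $T$. So $\Phi_j'U=\phi_j\Phi_j$ for unique unitaries $\phi_j$. They intertwine $\rho_j$ with $\rho_j'$, since $\Phi_j$ has dense range. The equation says that $Uv=\phi v$ as sections. Hence $\phi$ maps $H$ onto $H'$, $N$ onto $N'$, and $W$ onto $W'$.

(iii) From $\Phi^*\Phi=P$ and $\Phi\Phi^*=I$ we see that $P$ has rank $r_j$ almost everywhere on $\partial Y_j$. This determines $\dim H$ and the characteristic polynomial of almost every $T_\zeta$, as claimed.
\end{proof}

\begin{example}
For $p=1-x_1^2-x_2^2$ we have $F=\lambda^2-4\zeta$. So $Y$ is a disc with coordinate $t$, where $\zeta=t^2$ and $\lambda=2t$. For the trivial line bundle, $H$ has the orthogonal basis $1,t$, and $T=\left(\begin{smallmatrix}0&0\\2&0\end{smallmatrix}\right)$. Its real and imaginary parts are two Pauli matrices.
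\end{example}

\section{The \texorpdfstring{$C^*$}{C*}-algebra of a real zero polynomial}\label{algebra}

To pass from single representations to the algebra, we carry out the construction with coefficients in a separable unital $C^*$-algebra $D$. A \textit{family} over $D$ consists of homomorphisms $\rho_j$ from $\Gamma_j$ to the unitary group of $D$, and an invertible element $\Lambda\in D\otimes R$. If $R=0$, there is no $\Lambda$ to choose. Each representation $\pi$ of $D$ on a Hilbert space $E$ gives a datum $(\E_\pi,W_\pi)$, where $\E_\pi$ is defined by the representations $\pi\circ\rho_j$ and
$$W_\pi=\pi(\Lambda)(E\otimes R^0)\subseteq E\otimes R=\Jet(\E_\pi).$$
Each unitary $\phi$ in the commutant $\pi(D)'$ gives an automorphism $(\phi,\ldots,\phi)$ of this datum. We call the family \textit{rigid} if, for every $\pi$, there are no other automorphisms. We also write $\pi$ for the induced representation of $\Mat_d(D)$ on $E^d$.

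\begin{proposition}\label{family}
For each family there is a unital $*$-homomorphism $\varphi\colon C^*(p)\to\Mat_d(D)$ such that $\pi\circ\varphi$ is unitarily equivalent to $T(\E_\pi,W_\pi)$ for every $\pi$. If the family is rigid, then $\varphi$ is surjective.
\end{proposition}
\begin{proof}
Consider the flat bundle on $Y'$ with fibre $D$, on which $\rho_j$ acts by left multiplication. Over a small disc around each $\zeta_0$ with $|\zeta_0|<1+\varepsilon$ we choose a row of $d$ holomorphic sections, called a frame. If $\zeta_0$ is not a zero of $\Delta$ in $\D$, the preimage of the disc consists of $d$ sheets. We then take a flat unitary section on each sheet, extended by zero to the others. If $\zeta_0$ is such a zero, we choose an invertible holomorphic section $\widetilde\Lambda$ near the fibre, with the jets prescribed by $\Lambda$, and take
$$\bigl(\widetilde\Lambda,\ \lambda\widetilde\Lambda,\ \ldots,\ \lambda^{d-1}\widetilde\Lambda\bigr).$$
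Recall that $1,\lambda,\ldots,\lambda^{d-1}$ is a basis of $\zeta_*\cO_X$. So in both cases, the local sections of $\E_\pi$ with jets in $W_\pi$ are exactly the products of the frame with holomorphic $E^d$-valued functions of $\zeta$, and these functions are unique.

Away from $\zeta_0$, a frame of the second kind differs from one of the first kind by an invertible diagonal matrix times a Vandermonde matrix. If each zero of $\Delta$ in $\D$ lies in only one of the discs, the transition functions are thus holomorphic with values in ${\rm GL}_d(D)$. Since the disc $|\zeta|<1+\varepsilon$ is contractible, the Oka principle provides a global frame $\Omega$. We have $\lambda\Omega=\Omega\,C(\zeta)$ for a holomorphic function $C$ with values in $\Mat_d(D)$, as this is true for the local frames.

The function $w=\Tr(\Omega^*\Omega)$ is smooth near $\T$, and its values are positive invertible elements of $\Mat_d(D)$. So $f\mapsto\pi(\Omega)f$ is an isomorphism from $H^2(\D,E^d)$ onto $N=\jet^{-1}(W_\pi)$. The squared norm of $N$ becomes $\langle({\rm id}\otimes\pi)(\mathcal T)f,f\rangle$, where
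$$\mathcal T=\bigl(\hat w(k-l)\bigr)_{k,l\geq0}.$$
The Fourier coefficients of $w$ are absolutely summable. Hence $\mathcal T$ is an element of the $C^*$-algebra $B(\ell^2)\otimes_{\min}\Mat_d(D)$, and it is positive and invertible. The $(0,0)$-entry $K$ of $\mathcal T^{-1}$ is therefore a positive invertible element of $\Mat_d(D)$.

Among all $f$ with $f(0)=v$, the minimal squared norm is $\langle\pi(K)^{-1}v,v\rangle$. So $f\mapsto\pi(K)^{-1/2}f(0)$ is a unitary map from $N\ominus\zeta N\cong N/\zeta N$ onto $E^d$. It carries $T(\E_\pi,W_\pi)$ to $\pi(T_D)$, where
$$T_D=K^{-1/2}\,C(0)\,K^{1/2}\in\Mat_d(D)$$
does not depend on $\pi$. Taking $\pi$ faithful, we see that $z_1+iz_2\mapsto T_D$ defines the desired homomorphism $\varphi$.

Under this identification, a unitary $\phi\in\pi(D)'$ acts on $E^d$ as $\phi\oplus\cdots\oplus\phi$. If the family is rigid, Theorem \ref{class}(ii) shows that every unitary commuting with $\pi(T_D)$ is of this form. So the image of $\pi\circ\varphi$ has the same commutant as $\pi(\Mat_d(D))$, and is weakly dense in it. Each bounded functional on $\Mat_d(D)$ is a linear combination of four states, and is thus weakly continuous in a suitable representation $\pi$. If it vanishes on the image of $\varphi$, it must therefore be zero. As this image is closed, $\varphi$ is surjective.
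\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $p\in\R[x_1,x_2]$ be an irreducible real zero polynomial of degree $d$. Assume that $X$ has no non-real singular points, and let $g$ be its geometric genus. Then
$$C^*(p)\cong\Mat_d\bigl(C^*(\FF_g)\bigr).$$
\end{theorem}
\begin{proof}
Here $R=0$, and $\Gamma_1\cong\FF_g$ by Lemma \ref{top}. Take $D=C^*(\Gamma_1)$, and let $\rho_1$ be the canonical map. This family is clearly rigid, so $\varphi$ is surjective. Every datum is of the form $\E_\pi$. By Theorem \ref{class}(i), every representation of $C^*(p)$ thus factors through $\varphi$. So $\varphi$ is injective.
\end{proof}

\begin{corollary}\label{moduli}
For $p$ as in Theorem \ref{main}, the space of determinantal representations of $p^r$ of size $rd$, modulo unitary equivalence, is homeomorphic to ${\rm U}(r)^g$ modulo simultaneous conjugation. The correspondence preserves direct sums.
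\end{corollary}
\begin{proof}
Substituting unitary $r\times r$ matrices into $T_D$ is continuous. By Theorem \ref{main} it induces a bijection between these two compact Hausdorff spaces.
\end{proof}

We next show that for a smooth curve nothing is lost by passing to $C^*(p)$. We use the standard correspondence between modules and bundles (see \cite{vdb,co}), which works as follows. For a left $\A(p)$-module $H$, let $x_0$ act on $H\otimes\C[x_1,x_2]$ as $-x_1z_1-x_2z_2$. This graded module is annihilated by $\hat p$. It defines a quasi-coherent sheaf on $X$, with direct image $H\otimes\cO$ on $\mathbb P^1$. If $X$ is smooth and $\dim H<\infty$, this sheaf is a vector bundle $\mathcal U$ with
$$H^0(\mathcal U(-1))=H^1(\mathcal U(-1))=0,$$
a so-called Ulrich bundle. Conversely, an Ulrich bundle of rank $r$ has trivial direct image of rank $rd$. So the equation
\begin{equation}\label{action}
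x_0s+x_1(z_1s)+x_2(z_2s)=0
\end{equation}
determines $z_1s$ and $z_2s$ uniquely for $s\in H^0(\mathcal U)$, and makes $H^0(\mathcal U)$ an $\A(p)$-module. Both constructions work in families.

\begin{theorem}\label{embed}
If $X$ is smooth, then each nonzero $f\in\A(p)$ is nonzero in some finite dimensional $*$-representation. In particular $\A(p)\to C^*(p)$ is injective.
\end{theorem}
\begin{proof}
We first ignore the involution. Let $\mathcal P$ be the sheaf of the module $H=\A(p)$. It is torsion free, with $H^0(\mathcal P)=\A(p)$ and $H^0(\mathcal P(-1))=0$. Write $f$ as a combination of words in $z_1,z_2$ of length at most $n$, and let $\mathcal F\subseteq\mathcal P$ be the subsheaf generated by all words of length at most $n$. It is a vector bundle with $H^0(\mathcal F(-1))=0$.

Suppose $H^1(\mathcal F(-1))\neq0$. By Serre duality there is a nonzero map $\alpha\colon\mathcal F(-1)\to\omega_X$. Choose a point $y$ with local parameter $t$, and a local section $v$ with $\alpha(v)(y)\neq0$. Adjoining $v/t$ at $y$ gives a bundle $\mathcal F'$ and an exact sequence
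$$0\to\mathcal F(-1)\to\mathcal F'(-1)\to\C_y\to0.$$
The connecting homomorphism is injective, since its pairing with $\alpha$ is the residue of $\alpha(v)/t$. So $H^0$ remains zero and $\dim H^1$ drops by one. After finitely many steps we arrive at an Ulrich bundle $\mathcal U\supseteq\mathcal F$, say of rank $r$. For words $s$ of length less than $n$, equation \eqref{action} holds in $\mathcal F(1)$, with the products taken in $\A(p)$. By uniqueness, the module $H^0(\mathcal U)$ satisfies $f\cdot1=f\neq0$.

So $f$ does not vanish identically on the variety $\mathcal Z$ of all pairs of complex $rd\times rd$ matrices satisfying the relations of $\A(p)$. This variety parametrizes Ulrich bundles of rank $r$ with a basis of global sections. It is thus a ${\rm GL}_{rd}$-torsor over an open part of the stack of vector bundles of fixed rank and degree on $X$. That stack is smooth and irreducible, and hence so is $\mathcal Z$. Taking adjoints defines a real structure on $\mathcal Z$, whose real points are the $*$-representations. There is a real point by Theorem \ref{class}(iii). So the real points are Zariski dense, and $f$ is nonzero at one of them.
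\end{proof}

\begin{remark}
Some assumption on $X$ is needed in Theorem \ref{embed}. For $p=1-x_1^2$, the algebra $\A(p)$ is the Clifford algebra of a degenerate binary form. Its generator $z_2$ is nonzero and satisfies $z_2^2=0$, so it vanishes in $C^*(p)$.
\end{remark}

\section{Polynomials with non-real singularities}\label{singular}

For each connected component $C$ of $X_+$, let $p_C$ be the product of the factors $p_j$ contributing to $C$. An $R^0$-module splits along the singular points, so each datum splits along these components. By Theorem \ref{class}, each representation of $\A(p)$ is thus a direct sum of representations of the $\A(p_C)$. Since the $p_C$ are coprime, no nonzero representation belongs to two of them. The kernels of the maps $C^*(p)\to C^*(p_C)$ are therefore pairwise comaximal with zero intersection, and
\begin{equation}\label{split}
C^*(p)\cong\bigoplus_CC^*(p_C).
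\end{equation}
So we may assume that $X_+$ is connected. Put $\delta=\sum_{x\in X_+}\delta_x$ and
$$\kappa:=\binom{d-1}{2}-\sum_{x\in X(\R)}\delta_x=\sum_{j=1}^mg_j+2\delta-(m-1),$$
where the second equality is the genus formula.

\begin{theorem}\label{tri}
Let $X_+$ be connected. Then $\Mat_d(D)$ is a quotient of $C^*(p)$, for every $C^*$-algebra $D$ generated by a unit and $\kappa$ self-adjoint elements. Moreover:
\begin{itemize}
\item[(i)] If $\kappa=0$, then $C^*(p)\cong\Mat_d(\C)$.
\item[(ii)] If $\kappa=1$, then $C^*(p)$ is infinite dimensional, and its irreducible representations have dimension at most $d$. In particular it is nuclear.
\item[(iii)] If $\kappa\geq2$, then $C^*(p)$ is not exact. In particular it is neither nuclear nor of type I.
\end{itemize}
\end{theorem}
\begin{proof}
We construct a rigid family over $D$. Let $x\in X_+$ be singular, and let $q_0,\ldots,q_b$ be the points over it. Choose a basis $\xi_1,\ldots,\xi_{\delta_x}$ of a complement of $R_x^0$ in $R_x$, such that $\xi_1,\ldots,\xi_b$ are the idempotents belonging to $q_1,\ldots,q_b$, and the other elements are nilpotent. For $k\leq b$ regard $\xi_k$ as an edge from $j(q_0)$ to $j(q_k)$. Doing this for all $x$ gives a connected graph on $\{1,\ldots,m\}$, in which we choose a spanning tree. In particular $\delta\geq m-1$.

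Put $\Lambda_x=1+\sum_kB_{x,k}\otimes\xi_k$ with $B_{x,k}\in D$, where $B_{x,k}$ is required to be self-adjoint for the $m-1$ edges of the tree. Send each free generator of each $\Gamma_j$ to an element $e^{iB}$ with $B\in D$ self-adjoint. Counting real and imaginary parts, we have
$$\sum_jg_j+(m-1)+2(\delta-m+1)=\kappa$$
self-adjoint parameters. For these we take small positive multiples of the generators of $D$.

Let $(\phi_j)$ be an automorphism of $(\E_\pi,W_\pi)$. We suppress $\pi$ from the notation. Let $\widetilde\phi\in B(E)\otimes R_x$ be equal to $\phi_{j(q)}$ in the factor belonging to $q$. Since $\widetilde\phi$ preserves $\Lambda_x(E\otimes R_x^0)$, we have
$$\widetilde\phi\,\Lambda_x=\Lambda_xA\quad\mbox{ with }A\in B(E)\otimes R_x^0.$$
The element $A$ has the same value at all $q_k$, and $\Lambda_x(q_0)=1$. Hence
$$\phi_{j(q_k)}(1+B_{x,k})=(1+B_{x,k})\phi_{j(q_0)}\qquad(k=1,\ldots,b).$$
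For an edge of the tree, $1+B_{x,k}$ is positive and invertible. Uniqueness of the polar decomposition then gives $\phi_{j(q_k)}=\phi_{j(q_0)}$. So all $\phi_j$ are equal to one unitary $\phi$.

We can now write $\phi\Lambda_x\phi^*=\Lambda_x(1+A')$ with $A'\in B(E)\otimes R_x^0$. Let ${\rm pr}$ be the projection onto $B(E)\otimes R_x^0$ along the $\xi_k$. It maps both $\Lambda_x$ and $\phi\Lambda_x\phi^*$ to $1$, so
$$A'=-{\rm pr}\bigl((\Lambda_x-1)A'\bigr).$$
This forces $A'=0$ once the parameters are small enough, independently of $\pi$. So $\phi$ commutes with all $B_{x,k}$. It also commutes with the elements $e^{iB}$, hence with their small logarithms. Thus $\phi\in\pi(D)'$, the family is rigid, and Proposition \ref{family} gives the first claim.

Now write $\kappa=\sum_jg_j+\delta+(\delta-m+1)$, a sum of nonnegative terms. If $\kappa\leq1$ and $\delta=0$, then $m=1$ and $g_1=\kappa$, and Theorem \ref{main} applies. The only other case with $\kappa\leq1$ is $\kappa=\delta=1$, $m=2$, $g_1=g_2=0$. Then $R=\C^2$ and $R^0=\C$, so a datum is given by a subspace $W\subseteq E_1\oplus E_2$. Its automorphisms are the unitaries commuting with the projections onto $E_1$ and $W$. If $T(\E,W)$ is irreducible, so is this pair of projections, by Theorem \ref{class}(ii). An irreducible pair of projections acts in dimension one, or consists of two projections of rank one in dimension two. So $\dim E_j\leq1$, and the representation has dimension at most $d$. The first claim with $D=C[0,1]$ shows that $C^*(p)$ is infinite dimensional. This proves (i) and (ii).

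For large $n$, the algebra $\Mat_n(C^*(\FF_2))$ is generated by two self-adjoint elements \cite{oz}. Exactness passes to quotients and subalgebras, and $C^*(\FF_2)$ is not exact (see \cite{bo}, Sections 3.7 and 9.4). This proves (iii).
\end{proof}

\begin{example}\label{lines}
By \eqref{split} and Theorem \ref{tri}, $C^*(p)$ is finite dimensional if and only if all components of $X$ are rational and all singular points are real. For a product of $d$ linear polynomials we get $C^*(p)=\C^d$. In finite dimensions this is the theorem of Motzkin and Taussky \cite{mt} that two hermitian matrices commute if the determinant of their pencil splits into linear factors.
\end{example}

\begin{example}
The ellipses defined by $(1-x_1^2-4x_2^2)(1-4x_1^2-x_2^2)$ meet in four real points, so $C^*(p)\cong\Mat_2(\C)\oplus\Mat_2(\C)$. The circles defined by $(1-x_1^2-x_2^2)(1-4x_1^2-4x_2^2)$ meet only in non-real points. Here $\kappa=3$, and $C^*(p)$ is not exact.
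\end{example}

\section{Sums of squares}\label{sos}

In the group algebra of a free group, every element that is positive in all unitary representations is a sum of hermitian squares \cite{mc,hmp}. We now prove that $\A(p)$ has the same property. This needs its own argument, since Theorem \ref{main} only identifies the completions. The separation step is as in \cite{hmp}, and Lemma \ref{basic} supplies the finite dimensional representation.

Let $\B$ be the image of $\A(p)$ in $C^*(p)$. For a smooth curve $\B=\A(p)$, by Theorem \ref{embed}. Let $\B_n$ be the span of the words in $z_1,z_2$ of length at most $n$.

\begin{theorem}\label{pos}
For a hermitian element $f\in\B_{2n}$ the following are equivalent:
\begin{itemize}
\item[(i)] $f$ is positive semidefinite in each representation of dimension at most $d\cdot\dim\B_n$.
\item[(ii)] $f=\sum_ib_i^*b_i$ for finitely many $b_i\in\B_{n+d}$.
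\end{itemize}
\end{theorem}
\begin{proof}
Clearly (ii) implies (i). Let $\Sigma\subseteq\B_{2n+2d}$ be the cone of all sums as in (ii), and let $\tau$ be a faithful state on the separable algebra $C^*(p)$. The number of squares can be bounded by Carath\'eodory's theorem, and $\tau(\sum b_i^*b_i)$ bounds the $b_i$. So $\Sigma$ is closed. If $f\notin\Sigma$, there is thus a hermitian functional $\ell$ on $\B_{2n+2d}$ that is nonnegative on $\Sigma$, with $\ell(f)<0$. After adding a small multiple of $\tau$, we can assume that $\langle a,b\rangle=\ell(b^*a)$ is an inner product on $\B_{n+d}$.

Put $Z=z_1+iz_2$ and $Z_\zeta=Z+\zeta Z^*$. Let $N\subseteq H^2(\D,\B_{n+d-1})$ be the closed span of the polynomials
$$\zeta^lZ_\zeta^k\,b\qquad(l\geq0,\quad0\leq k<d,\quad b\in\B_n).$$
Left multiplication by $Z_\zeta$ is a bounded map from $N$ to $H^2(\D,\B_{n+d})$. Since $F(\zeta,Z_\zeta)=0$ and $F$ is monic, it maps $N$ into itself. Call this operator $\lambda$. On $\T$ we have $\bar\zeta Z_\zeta=Z_\zeta^*$, which gives $\zeta^*\lambda=\lambda^*$ on $N$. So Lemma \ref{basic} yields a representation $\pi$ on $H=N\ominus\zeta N$, with $\pi(Z)=T$. The generators with $l=0$ span $N/\zeta N$, so $\dim H\leq d\cdot\dim\B_n$.

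The constant functions $\B_n$ lie in $H$. For $b\in\B_{n-1}$ we have
$$Zb+\zeta Z^*b=\lambda b=Tb+\zeta T^*b,$$
and both sides are decompositions in $H\oplus\zeta H$. So $Tb=Zb$ and $T^*b=Z^*b$. By induction $\pi(b)1=b$ for all $b\in\B_n$. Since $f$ is a combination of products $b^*a$ with $a,b\in\B_n$, we obtain $\langle\pi(f)1,1\rangle=\ell(f)<0$. So (i) fails.
\end{proof}

Together with Theorems \ref{main} and \ref{embed}, this proves the theorem from the introduction. For a smooth curve, one semidefinite program thus decides whether a given noncommutative polynomial inequality holds for all determinantal representations of $p^r$ of size $rd$, for all $r$ at once.

\begin{corollary}
For every real zero polynomial $p$ in two variables, each element of $\A(p)$ attains its maximal norm in a finite dimensional representation. In particular $C^*(p)$ is residually finite dimensional.
\end{corollary}
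\begin{proof}
For $b\in\B_n$ let $c$ be the maximum of $\|\pi(b)\|^2$ over the compact set of representations of dimension at most $d\cdot\dim\B_n$. Then $c-b^*b$ is a sum of hermitian squares, so $\|b\|^2=c$.
\end{proof}

\section{Cubic polynomials}\label{cubic}

If $\M$ represents a power of $p$ and $V$ is an isometry, then $V^*\M V$ is positive semidefinite on $S(p)$. We show that up to degree three there are no other linear matrix polynomials with this property. The maximal lattice argument in the proof is a standard device from the theory of hermitian forms. Hanselka \cite{ha} has used unimodular lattices in a related way.

\begin{theorem}\label{dil}
Let $p\in\R[x_1,x_2]$ be a real zero polynomial of degree at most three, with $S(p)$ compact. Let $\mathcal L=I+x_1B_1+x_2B_2$ be of size $k$ and positive semidefinite on $S(p)$. Then there are determinantal representations $\M_1,\ldots,\M_k$ of $p$ of size three, and an isometry $V\colon\C^k\to\C^{3k}$, with
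$$\mathcal L=V^*(\M_1\oplus\cdots\oplus\M_k)V.$$
\end{theorem}
\begin{proof}
The conclusion passes to limits of $p$ and $\mathcal L$, since the matrices involved stay bounded. Replacing $\mathcal L$ by $\eta I+(1-\eta)\mathcal L$ with small $\eta>0$, we can assume that $\mathcal L$ is positive definite near $S(p)$. By \cite{nu}, the real zero polynomials of degree at most three form the closure of an open set in the space of polynomials with constant term one. So we can also assume that $X$ is a smooth cubic.

Let $\mathcal C\subseteq\R^3$ be the cone over $\{1\}\times S(p)$. For real $(x_1,x_2)\neq0$, the polynomial $\hat p(\cdot,x_1,x_2)$ has three simple roots, by Lemma \ref{top}. The outer ones lie on $\pm\partial\mathcal C$ and give the oval of $X(\R)$. The middle one gives the other component. So the quadratic form $h=\partial\hat p/\partial x_0$ is positive on the oval and negative on the other component.

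Put $L=x_0I+x_1B_1+x_2B_2$. The matrix $L\oplus hL$ defines a hermitian form $\beta$ with values in $\cO_X(1)$ on
$$\cN_0=\cO_X^k\oplus\cO_X(-1)^k.$$
It pairs the stalk at $y$ with the stalk at $\bar y$. The form is definite along the oval, hence generically nondegenerate. On the other real component it has signature zero. For a bundle $\cN$ of rational sections of $\cN_0$, of full rank, let $\cN^\#$ be its dual with respect to $\beta$. So $\cN^\#_y$ consists of all $s$ with $\beta(s,\cN_{\bar y})\subseteq\cO_X(1)_y$. Choose $\cN$ maximal with $\cN_0\subseteq\cN\subseteq\cN^\#$. This is possible since all such bundles lie in $\cN_0^\#$.

We claim that $\cN=\cN^\#$. At a non-real point $y$, we could otherwise replace $\cN_y$ by $\cN_y^\#$ and leave $\cN_{\bar y}$ unchanged. At a real point $y$, choose a real local parameter $t$, a real trivialization of $\cO_X(1)$, and an orthogonal basis of $\cN_y$. Write $\beta(e_i,e_i)=a_it^{n_i}$ with real units $a_i$. Then $n_i\leq1$, since otherwise we could adjoin $e_i/t$. If $n_i=n_j=1$ and $a_i(y)a_j(y)<0$, we could adjoin $(e_i+ce_j)/t$, where $c^2=-a_i(y)/a_j(y)$. So all $a_i(y)$ with $n_i=1$ have the same sign, and the signature jumps at $y$ by twice their number. But the signature does not jump. So all $n_i$ vanish, and the claim follows.

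Since $\deg\cN^\#=6k-\deg\cN$, we get $\deg\cN=3k$. As $X$ has genus one, $\dim H^0(\cN)\geq3k$. Choose a subspace of dimension $3k$ containing the constant sections of $\cO_X^k$. The Gram matrix $M$ of $\beta$ on this subspace is a hermitian matrix of linear forms. Along the oval we have $\cN=\cN_0$, and $L\oplus hL$ is positive definite on $\partial\mathcal C\setminus\{0\}$. So $M$ is positive semidefinite on $\partial\mathcal C$, and thus on $\mathcal C$.

If $\beta(s,s)$ vanishes at the interior point $(1,0,0)$ of $\mathcal C$, then this linear form is zero. Then $s$ vanishes along the oval, so $s=0$. Hence $M(1,0,0)$ is positive definite. Extend the $k$ standard constant sections to an orthonormal basis for this matrix. In this basis $M=x_0I+x_1A_1+x_2A_2$, with upper left corner $L$.

On $X$, the matrix $M$ has rank at most $2k$. So each of the three roots of $\hat p(\cdot,x_1,x_2)$ is a root of $\det M$ of multiplicity at least $k$, and $\det M=\hat p^{\,k}$. By Corollary \ref{moduli} with $g=1$, $M$ corresponds to a single unitary $k\times k$ matrix. Diagonalizing it splits $M$ into $k$ representations of $p$. (This last splitting is also a theorem of Shapiro \cite{sh}.)
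\end{proof}

Let $W(A)=\{v^*Av\mid\|v\|=1\}$ be the numerical range of a square matrix $A$, and put $p_A=\det(I+x_1\operatorname{Re}A+x_2\operatorname{Im}A)$.

\begin{corollary}\label{range}
Let $A\in\Mat_3(\C)$ and $B\in\Mat_k(\C)$. Then $W(B)\subseteq W(A)$ if and only if $B$ is a compression of a direct sum of $k$ matrices $A'\in\Mat_3(\C)$, each with $p_{A'}=p_A$.
\end{corollary}
\begin{proof}
For matrices of size three, $p_A$ determines the support function of $W(A)$. This gives one direction. Conversely, if $W(A)$ has an interior point, we translate it to the origin. Then $S(p_A)$ is the polar of $-W(A)$. It is compact and contained in $S(p_B)$, so Theorem \ref{dil} applies. Otherwise $W(B)$ lies on a line. Then $B$ is normal with eigenvalues in $W(A)$, and so it is a compression of $A\oplus\cdots\oplus A$.
\end{proof}

\begin{remark}
A dilation of $B$ to copies of $A$ itself is known to exist if $A$ is unitarily reducible, by work of Mirman, Ando, Arveson, and Choi and Li (see \cite{lp}, Theorem 1.1). Li and Poon proved it when $\partial W(A)$ has a flat portion (\cite{lp}, Corollary 3.6). In all these cases the cubic curve is singular. Corollary \ref{range} also covers the generic matrix $A$, by using the whole circle of irreducible representations of $\A(p_A)$.
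\end{remark}

\begin{example}
Theorem \ref{dil} has no analogue for all quartics. Let $p=(1-x_1^2)(1-x_2^2)$, and let $B_i=\sigma_i/\sqrt2$ for two Pauli matrices $\sigma_1,\sigma_2$. Then $\mathcal L$ is positive semidefinite on the square $S(p)$. By Example \ref{lines} we have $C^*(p)=\C^4$. If $\mathcal L$ were a compression of a representation, we would get $B_1=P_1-P_2$ and $B_2=P_3-P_4$, with positive semidefinite matrices $P_i$ of sum $I$. The trace norms of $B_1$ and $B_2$ would then add up to at most $2$. But their sum is $2\sqrt2$.
\end{example}

\end{document}
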